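# The Number of Convex Specialists Needed for Perturbation Type Categorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROTECTOR defense of Maini et al. [2022] predicts the perturbation type of an input and passes the input to a specialist classifier. To scale, it lets several types share one specialist. We determine how far such sharing can go when classes have convex supports and specialists have convex decision regions, as linear classifiers do. For any finite family of $\ell_p$ attacks in $\mathbb R^d$, with arbitrary radii, $O(\sqrt{\log d})$ specialists come within a constant factor of the largest attack radius that any classifier withstands without error. We prove a matching lower bound on multi-class tasks, which holds even if the perturbation classifier knows the true label. For $2m+1$ types of $\ell_p$ attack, $m+1$ specialists lose at most a factor 2 in radius, whereas $m$ specialists lose $\Theta(d^{1/(8m^2)})$ in the worst case. For general symmetric norms, the worst-case number of specialists at any fixed loss of at least 8 is polynomial in $d$.

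## 1 INTRODUCTION

A classifier that resists one type of adversarial perturbation often fails against another [Tramèr and Boneh, 2019]. Maini et al. [2022] address this with PROTECTOR, in which a perturbation classifier chooses among several specialists. Their analysis covers two attack types and two linear specialists on a binary Gaussian task. Their experiments go further: two specialists serve three or four types, and a third specialist does not help. They take this as evidence that the design scales, and present it as progress toward universal robustness.

These observations raise two questions: *How many specialists does such a pipeline need as the attack types multiply? Can a better perturbation classifier make up for having too few?*

We answer both for specialists with convex decision regions, on tasks with convex class supports. Some restriction on the specialists is unavoidable, because an unrestricted specialist could contain the whole pipeline. We measure the *loss* of a pipeline by the factor by which its attack radii must shrink, compared with an unrestricted classifier that makes no error.

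First, we show that $\ell_p$ types can be merged aggressively. For any finite set of exponents and radii, $m$ specialists lose at most $2d^{1/(2(m+1)^2)}$. The bound does not depend on the number of types.

Our main result is a lower bound. We construct $2m+1$ types of $\ell_p$ attack and a multi-class task on which any $m$ convex specialists lose $\Omega(d^{1/(8m^2)})$. For over 99% of the inputs, a single perturbation fools all the specialists at once, so no perturbation classifier can help. Together, the two bounds show that the worst-case number of specialists at loss $\rho\ge4$ is
$$\Theta\big(1+\sqrt{\log d/\log\rho}\,\big).$$

Finally, we show that this slow growth does not extend to all norms that are invariant under permutations and sign changes of the coordinates. For these, at any fixed loss $\rho\ge 8$, the worst-case number is polynomial in $d$.

## 2 RELATED WORK

**Defenses against multiple perturbation types.** Tramèr and Boneh [2019] show that a linear classifier robust to two $\ell_p$ balls is robust to their convex hull. They also give an $\ell_1,\ell_\infty$ example in which robustness to the union requires nonlinearity. In our terms, a single linear specialist can incur some loss. Theorem 1 caps that loss at 2 in our setting, and Theorem 2 makes it polynomial by adding $\ell_2$. Croce and Hein [2020, 2022] compute the largest $\ell_p$ ball in the hull of an $\ell_1$ ball and an $\ell_\infty$ ball, and propose training on these two types. Theorem 1 extends their hull argument to arbitrary radii and any number of representative types.

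**Routing among robust models.** Besides PROTECTOR, gated defenses include those of Liu et al. [2020], Xie et al. [2026] and Zhang and Wang [2026]. We know of no earlier bound, in terms of the dimension, on how many experts such a defense needs.

**Tools.** Our multi-scale features extend the strong and weak features of Tsipras et al. [2019]. Tramèr [2022] relates robustness to error correction, and our code comes from the greedy argument behind the bound of Varshamov [1957]. Combining pairwise tests between convex sets is standard [Goldenshluger et al., 2015]. So is the inverse-square rate for approximating a convex function by lines [Rote, 1992]. The idea of discretizing symmetric norms by scale appears in Błasiok et al. [2017] and Andoni et al. [2017].

## 3 MERGING PERTURBATION TYPES

In this section we fix the setting and show that few specialists suffice.

### 3.1 PROBLEM SETTING

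**Perturbation types.** A type is a compact convex set $K=-K\subset\mathbb R^d$, where $d\ge2$. An $\ell_p$ type is an $\ell_p$ ball with $p\in[1,\infty]$ and any positive radius. Given a family $\mathcal S=\{K_1,\dots,K_k\}$, the adversary sees the input, the label and the defense. It then adds any perturbation from $U=\bigcup_iK_i$.

**Data distribution.** A task has finitely many labels, and the inputs with label $y$ lie in a nonempty compact convex set $X_y$. For $\rho\ge1$, the task is *$\rho$-separated* if the sets $X_y+\rho U$ are pairwise disjoint. Equivalently, some unrestricted classifier is always correct when all radii are multiplied by $\rho$.

**Pipelines.** A *convex specialist* $M$ outputs a label or abstains, and each region $M^{-1}(y)$ is convex. Examples include multi-class linear classifiers with a fixed tie-breaking order. They also include *one-versus-one linear* classifiers, which output a label when it wins all its pairwise linear tests. As in PROTECTOR, a pipeline computes
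$$f(x)=M_{C_{adv}(x)}(x),\qquad C_{adv}:\mathbb R^d\to\{1,\dots,m\},$$
where the perturbation classifier $C_{adv}$ is unrestricted.

We say that *$m$ specialists suffice for $\mathcal S$ at loss $\rho$* if every $\rho$-separated task has a pipeline with $m$ convex specialists and robust accuracy 1 against $U$.

### 3.2 MERGING $\ell_p$ PERTURBATIONS

**Theorem 1** (Merging perturbation types). *Let $\mathcal S$ consist of $k$ types in $\mathbb R^d$, and let $m\ge1$.*

*(a) $\lceil k/2\rceil$ specialists suffice at loss $2$.*

*(b) If all types are $\ell_p$ types, then $m$ specialists suffice at loss $2d^{1/(2(m+1)^2)}$.*

*(c) If all types are $\ell_p$ types and $k\le2m+1$, then $m$ specialists suffice at loss $2d^{1/(8m^2)}$.*

*In each case the specialists can be one-versus-one linear classifiers.*

The idea behind (a) is that robustness to a union already keeps two classes apart when they are attacked by *different* types. A convex specialist can therefore withstand the sum of two types at half the radius. For (b) and (c), we represent each $\ell_p$ type by a line on $[0,\ln d]$ and approximate the upper envelope by a few of these lines. Appendix A contains the proof.

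For example, at the CIFAR-10 dimension $d=3072$, two specialists suffice for every $\ell_p$ family at loss $3.2$.

## 4 LIMITS OF PERTURBATION TYPE CATEGORIZATION

A perturbation classifier need not respect the attack types. It could split one type among several specialists, or do so differently for each class. We now show that this freedom does not remove the need for many specialists.

### 4.1 FOOLING ALL SPECIALISTS AT ONCE

**Theorem 2** (Lower bound for $\ell_p$ types). *Let $m\ge1$, $\rho\ge1$ and $d\ge(2^{18}\rho)^{8m^2}$. There are $2m+1$ types of $\ell_p$ attack in $\mathbb R^d$ and a $\rho$-separated task, with at most $d$ equally likely single-point classes, for which the following holds. Given any $m$ convex specialists, more than 99% of the classes admit a perturbation in $U$ on which no specialist is correct. For $m=1$, the types are $\ell_1,\ell_2,\ell_\infty$.*

The proof has three steps. We first build $2m+1$ groups of features, called channels, so that each type controls one channel and barely affects the others. We then place the classes on a dense code that corrects one corrupted channel. Finally, if a class is defended, some specialist must cover a substantial part of three of its channels. By convexity, that specialist's region has large volume, and there is room for few such regions. The details are in Appendices B and C.

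**Gaussian noise.** The lower bound survives any additive noise independent of the label. Indeed, conditioning on the noise only translates the specialists' regions. Also, the compact sets $X_y+\rho U$ are at positive distance from one another. Under $\mathcal N(0,\sigma^2I)$ noise, the best unrestricted error against $\rho U$ therefore tends to zero with $\sigma$.

### 4.2 THE NUMBER OF SPECIALISTS

Let $m_{\ell_p}(d,\rho)$ be the least number of specialists that suffices at loss $\rho$ for every finite family of $\ell_p$ types in $\mathbb R^d$. Solving for $m$ in Theorems 1(b) and 2 gives the following.

**Corollary 1** (Number of specialists). *For $\rho\ge4$,*
$$\sqrt{\frac{\ln d}{8\ln(2^{18}\rho)}}\;<\;m_{\ell_p}(d,\rho)\;\le\;\max\left\{1,\sqrt{\frac{\ln d}{2\ln(\rho/2)}}\right\}.$$

The two theorems also determine the worst-case loss up to an absolute constant in two cases. It is $\Theta(d^{1/8})$ for one specialist and arbitrarily many $\ell_p$ types. It is $\Theta(d^{1/(8m^2)})$ for $m$ specialists and $2m+1$ such types.

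In particular, for $\ell_1,\ell_2,\ell_\infty$ attacks, a second convex specialist can improve the radius by a factor of order $d^{1/8}$. All further specialists together improve it by at most 2.

## 5 BEYOND $\ell_p$ PERTURBATIONS

A *symmetric type* is the unit ball of a norm that is invariant under coordinate permutations and sign changes.

**Theorem 3** (Symmetric types).

*(a) Let $\rho\ge8$ and $a=\lfloor\sqrt{\rho/2}\rfloor$. For every finite family of symmetric types in $\mathbb R^d$, $2^{\lceil\log_ad\rceil}$ specialists suffice at loss $\rho$.*

*(b) Let $m\ge1$, $\rho\ge1$, $c=\lceil2400\ln(2m+1)\rceil$ and $d\ge(2^{83}\rho)^{2c}$. There are $2m+1$ symmetric types and a $\rho$-separated task, with at most $d$ equally likely single-point classes, for which the following holds. Given any $m$ convex specialists, more than 99% of the classes admit a perturbation in $U$ on which no specialist is correct.*

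Hence, for $\rho\ge8$, the worst-case number $m_{\rm sym}$ of specialists for symmetric types satisfies
$$\log(2m_{\rm sym})=\Theta(1+\log d/\log\rho).$$

The upper bound categorizes a perturbation by how its mass is spread across scales. The lower bound uses the fact that a symmetric type can control an arbitrary *subset* of the channels. Both are proved in Appendix D.

## 6 CONCLUSION

For convex specialists and convex class supports, no fixed number of specialists handles all $\ell_p$ attacks at a dimension-free loss, however good the perturbation classifier is. At any fixed loss of at least 8, the worst case needs $\Theta(\sqrt{\log d})$ specialists for $\ell_p$ types and polynomially many for symmetric types.

The results have limits. They concern hard routing and do not constrain deep specialists with arbitrary decision regions. The upper bounds establish existence and do not address learning. The lower bounds have large constants, so they say nothing at CIFAR-10 scale. They also need more classes than specialists, since otherwise constant specialists would do. Finally, the two bounds in Corollary 1 differ by a factor of about 2 for large $\rho$, and we leave the exact constant open.

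## References

- A. Andoni, H. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten. Approximate near neighbors for general symmetric norms. STOC, 2017.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. STOC, 2017.
- F. Croce, M. Hein. Provable robustness against all adversarial $l_p$-perturbations for $p\ge1$. ICLR, 2020.
- F. Croce, M. Hein. Adversarial robustness against multiple and single $l_p$-threat models via quick fine-tuning of robust classifiers. ICML, 2022.
- A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.
- A. Liu et al. Towards defending multiple $\ell_p$-norm bounded adversarial perturbations via gated batch normalization. arXiv:2012.01654, 2020.
- P. Maini, X. Chen, B. Li, D. Song. Perturbation type categorization for multiple adversarial perturbation robustness. UAI, 2022.
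- G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.
- F. Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. ICML, 2022.
- F. Tramèr, D. Boneh. Adversarial training and robustness for multiple perturbations. NeurIPS, 2019.
- D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.
- R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 1957.
- M. Xie, Y. He, M. Fang. TaFD: Threat-aware frequency decoupling for adversarial robustness against heterogeneous attacks. arXiv:2606.17540, 2026.
- X. Zhang, R. Wang. Robust CurveMoE: Multi-norm adversarial defense for mixture-of-experts models via mode connectivity. arXiv:2608.26043, 2026.

## A MERGING PERTURBATION TYPES (THEOREM 1)

We first reduce the theorem to a covering problem. We then solve that problem through an approximation of lines.

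### A.1 FROM COVERS TO PIPELINES

**Lemma 1.** *Let $\rho\ge1$. Suppose $U\subset H_1\cup\dots\cup H_m$, where each $H_g$ is nonempty, compact and convex, and $H_g-H_g\subset\rho U-\rho U$. Then $m$ one-versus-one linear specialists suffice at loss $\rho$.*

*Proof.* Take a $\rho$-separated task and labels $y\ne y'$. If $X_y+H_g$ met $X_{y'}+H_g$, some point of $X_y-X_{y'}$ would lie in $\rho U-\rho U$, contradicting separation. So a hyperplane strictly separates these two compact convex sets. These hyperplanes define a specialist $M_g$ that outputs $y$ on $X_y+H_g$, for every $y$.

Let $C_{adv}(z)$ be the least $g$ such that $z\in X_{y'}+(U\cap H_g)$ for some $y'$, and let it be 1 if there is none. If $z\in X_y+U$, such a $g$ exists. Since $U\subset\rho U$, separation forces $y'=y$. Hence $M_g(z)=y$. ∎

By symmetry and convexity, a set $H=\frac\rho2(K_j+K_{j'})$ satisfies
$$H-H=\rho K_j-\rho K_{j'}\subset\rho U-\rho U.\tag{1}$$
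Pairing the types, with one paired to itself if $k$ is odd, and taking $\rho=2$ proves part (a).

### A.2 REPRESENTING $\ell_p$ TYPES BY LINES

Let $K_i$ be the $\ell_{p_i}$ ball of radius $\epsilon_i$. Put $T=\ln d$ and
$$b_i=1-1/p_i\in[0,1],\qquad L_i(t)=\ln\epsilon_i+b_it\quad(0\le t\le T).$$

**Lemma 2.** *If $L_i\le\max(L_j,L_{j'})+\gamma$ on $[0,T]$, then $K_i\subset e^\gamma(K_j+K_{j'})$.*

*Proof.* The support function of $K_i$ is $h_i(w)=\epsilon_i\|w\|_{1/b_i}$. For $w\ne0$, the Gibbs variational formula gives
$$\ln h_i(w)=\max_\pi\Big[\sum_l\pi_l\ln|w_l|+L_i(\operatorname{Ent}\pi)\Big].$$
Here $\pi$ ranges over probability vectors on the support of $w$, and $\operatorname{Ent}\pi\in[0,T]$ is the Shannon entropy. For $b_i=0$ the identity is immediate. It follows that
$$h_i\le e^\gamma\max(h_j,h_{j'})\le e^\gamma(h_j+h_{j'}),$$
which is the claimed inclusion. ∎

**Lemma 3.** *Let $r\ge2$ and $\gamma=T/(2r^2)$. There is a list $j_1,\dots,j_r$ of types, possibly with repetitions, such that every $K_i$ lies in $e^\gamma(K_{j_u}+K_{j_{u+1}})$ for some $u<r$.*

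*Proof.* Let $F=\max_iL_i$. Since $F$ is convex, the sets
$$I_i=\{t\in[0,T]:L_i(t)\ge F(t)-\gamma\}$$
are closed intervals, possibly empty. They cover $[0,T]$. We claim that at most $r$ of them are needed.

Start at $t_0=0$. Given $t_u$, select an interval containing it whose right endpoint $e_u$ is largest, and stop if $e_u=T$. Otherwise choose $t_{u+1}>e_u$ below every interval endpoint that exceeds $e_u$. Every interval containing $t_{u+1}$ then contains $e_u$, so the selected intervals leave no gap. Moreover, no interval contains both $t_u$ and $t_{u+1}$.

Suppose the process has not stopped after $r$ selections. Then we have points $t_0<\dots<t_r$. Let line $i_u$ attain $F(t_u)$. Because $t_{u+1}\notin I_{i_u}$ and $t_u\notin I_{i_{u+1}}$,
$$L_{i_{u+1}}(t_{u+1})-L_{i_u}(t_{u+1})>\gamma,\qquad L_{i_u}(t_u)-L_{i_{u+1}}(t_u)>\gamma.$$
Adding these gives $(b_{i_{u+1}}-b_{i_u})(t_{u+1}-t_u)>2\gamma$. The slope increments are therefore positive, and their sum is at most 1. By Cauchy–Schwarz,
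$$r\sqrt{2\gamma}<\sum_{u=0}^{r-1}\sqrt{(b_{i_{u+1}}-b_{i_u})(t_{u+1}-t_u)}\le\sqrt T.$$
This contradicts the choice of $\gamma$ and proves the claim.

The upper envelope of the selected lines is thus at least $F-\gamma$. List its pieces from left to right as $j_1,\dots,j_{r'}$, where $r'\le r$ and the slopes increase. For any type $i$ there are three cases.

- If $b_i\le b_{j_1}$, comparison at $0$ gives $L_i-\gamma\le L_{j_1}$ on $[0,T]$.
- If $b_i\ge b_{j_{r'}}$, comparison at $T$ gives $L_i-\gamma\le L_{j_{r'}}$ on $[0,T]$.
- Otherwise $b_{j_u}\le b_i\le b_{j_{u+1}}$ for some $u$. At the breakpoint of these two pieces, $L_i-\gamma$ is at most their common value. It is then at most $L_{j_u}$ to the left and at most $L_{j_{u+1}}$ to the right.

Pad the list by repeating its last entry, and apply Lemma 2. ∎

### A.3 COMPLETING THE PROOF

For (b), apply Lemma 3 with $r=m+1$. The $m$ sets $e^\gamma(K_{j_u}+K_{j_{u+1}})$ cover $U$. By (1), Lemma 1 applies with $\rho=2e^\gamma=2d^{1/(2(m+1)^2)}$.

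For (c), part (a) handles $k\le2m$. If $k=2m+1$, apply Lemma 3 with $r=2m$. Some type $i$ is missing from the list, so $K_i\subset e^\gamma(K_j+K_{j'})$ for some $j,j'\ne i$. We may take $j\ne j'$: if the pair is a repetition, the proof of Lemma 3 bounds $L_i-\gamma$ by the single line $L_j$, and Lemma 2 then allows any second index. This one set covers $K_i$, $K_j$ and $K_{j'}$. Cover the other $2m-2$ types in pairs, and apply Lemma 1 with $\rho=2e^\gamma=2d^{1/(8m^2)}$. ∎

## B A LOWER BOUND FROM ISOLATED CHANNELS

Both lower bounds follow from one proposition. A *channel system* for types $K_1,\dots,K_k$ has $c$ channels. Channel $r$ consists of linear maps $E_r:\mathbb R^n\to\mathbb R^d$ and $P_r:\mathbb R^d\to\mathbb R^n$, together with the unit ball $D_r$ of a norm on $\mathbb R^n$. We require $P_rE_r=I$ and $P_rE_u=0$ for $u\ne r$.

Each type $i$ has a nonempty set $A_i$ of channels. For a number $R$ and an integer $s$, we require:

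1. **Control:** $\sum_{r\in A_i}E_rD_r\subset K_i$.
2. **Isolation:** $P_rK_i\subset R^{-1}D_r$ whenever $r\notin A_i$.
3. **Small pairs:** $|A_i\cup A_j|\le s$ for all $i,j$.

**Proposition 1.** *Take a channel system with $k=2m+1$ types. Let $\rho\ge1$, and let $q$ be a power of two with $2\le q\le(R/(2\rho))^n$. There is a $\rho$-separated task with at most $q^c$ equally likely single-point classes $\mu_y$ and the following property. Given $m$ convex specialists, call $y$ defended if $\mu_y+U\subset\bigcup_gM_g^{-1}(y)$. Then the fraction of defended classes is at most*
$$m^4\binom k3\,2^c\,\max_B\,6^{n|B|}q^{\,s-|B|},\tag{2}$$
*where $B$ ranges over the unions $A_i\cup A_j\cup A_l$ for three distinct types.*

### B.1 CONSTRUCTING THE TASK

**Alphabet.** Choose a maximal subset of $D_r$ whose pairwise distances, in the norm of $D_r$, exceed $2\rho/R$. The balls of radius $2\rho/R$ around its points cover $D_r$. By volume, it has at least $(R/(2\rho))^n\ge q$ points. Let $\psi_r$ map the field $\mathbb F_q$ injectively into this subset.

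**Code.** Let $Y\subset\mathbb F_q^c$ be a maximal linear subspace whose nonzero vectors all have more than $s$ nonzero entries. Every coset of $Y$ contains a vector with at most $s$ nonzero entries, since otherwise a representative could be adjoined to $Y$. So $Y$ has at most $2^cq^s$ cosets.

Let $Y_B$ consist of the codewords supported on $B$. It is the kernel of the map $\mathbb F_q^B\to\mathbb F_q^c/Y$, and therefore
$$|Y_B|\ge2^{-c}q^{|B|-s}.\tag{3}$$

**Classes.** The label $y$ is uniform on $Y$, and its input is $\mu_y=\sum_rE_r\psi_r(y_r)$.

**Separation.** Suppose $\mu_y+\rho\delta=\mu_{y'}+\rho\delta'$, with $y\ne y'$, $\delta\in K_i$ and $\delta'\in K_j$. The two codewords differ in more than $s$ channels, hence in some $r\notin A_i\cup A_j$. Applying $P_r$ and using isolation gives
$$\psi_r(y_r)-\psi_r(y'_r)\in(2\rho/R)D_r.$$
This contradicts the choice of the alphabet, so the task is $\rho$-separated.

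### B.2 A DEFENDED CLASS OCCUPIES A LARGE VOLUME

We work in $(\mathbb R^n)^c$ and write $Ez=\sum_rE_rz_r$. For a set $A$ of channels, let $D_A=\prod_{r\in A}D_r$, with zeros in the other channels. Volumes of subsets of this coordinate subspace are taken in dimension $n|A|$. All sets below are convex, and so measurable.

Fix a defended class $y$. By control, for each type $i$ the $m$ convex sets
$$\{z\in D_{A_i}:M_g(\mu_y+Ez)=y\},\qquad g=1,\dots,m,$$
cover $D_{A_i}$. Choose one of them, $G_i$, that has at least a $1/m$ fraction of the volume. Since $k>2m$, three distinct types $i,j,l$ choose the same specialist $g$. Give $y$ the *tag* $(g,\{i,j,l\})$, and put
$$B=A_i\cup A_j\cup A_l,\qquad Q_y=\tfrac13(G_i+G_j+G_l).$$
By convexity, $Q_y\subset D_B$ and $M_g$ outputs $y$ on $\mu_y+EQ_y$.

We now bound the volume of $Q_y$. Because $D_{A_j}$ is a product, the projection of $G_j$ onto the channels $A_j\setminus A_i$ fills at least a $1/m$ fraction of $D_{A_j\setminus A_i}$. Over each point of this projection, the fiber of $G_i+G_j$ contains a translate of $G_i$. Fubini's theorem gives
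$$\operatorname{vol}(G_i+G_j)\ge m^{-2}\operatorname{vol}(D_{A_i\cup A_j}).$$
If $A_j\subset A_i$, this holds simply because the sum contains a translate of $G_i$. Repeating the argument with $G_l$ and scaling by $1/3$, we obtain
$$\operatorname{vol}(Q_y)\ge m^{-3}\,3^{-n|B|}\operatorname{vol}(D_B).\tag{4}$$

### B.3 COUNTING THE DEFENDED CLASSES

Fix a tag, which determines $g$ and $B$, and fix a coset of $Y_B$ in $Y$. Write $\psi(y)=(\psi_r(y_r))_r$. Consider the sets $\psi(y)+Q_y$ for the classes in this coset that carry the tag.

These sets are pairwise disjoint, because $M_g\circ E$ equals $y$ on the set belonging to $y$. They all lie in one translate of $2D_B$, because the codewords agree outside $B$. By (4), there are at most $m^36^{n|B|}$ of them.

By (3), the tag therefore appears on at most a fraction $m^36^{n|B|}2^cq^{s-|B|}$ of each coset, and hence of $Y$. Summing over the $m\binom k3$ tags proves (2). ∎

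## C LOWER BOUND FOR $\ell_p$ TYPES (THEOREM 2)

**Types.** Set $n=2m$, $R=2^{16}\rho$ and $N=\lceil(2R)^{4m}\rceil$. For $j=0,\dots,2m$, let $K_j$ be the $\ell_{p_j}$ ball of radius $\epsilon_j$, where
$$\frac1{p_j}=1-\frac j{2m},\qquad\epsilon_j=N^{-j^2/(4m)}.$$
For $m=1$, the exponents are $1,2,\infty$.

**Channels.** Channel $r\in\{0,\dots,2m\}$ has $n$ blocks of $N^r$ coordinates each, and all blocks are disjoint. They fit in $\mathbb R^d$ because
$$n\sum_{r=0}^{2m}N^r\le4mN^{2m}\le4m\,4^m(2R)^{8m^2}\le(4R)^{8m^2}\le d.$$
The map $E_r$ writes the $a$-th entry of its argument on every coordinate of the $a$-th block. The map $P_r$ returns the $n$ block averages. For every $p$,
$$\|E_rv\|_p=N^{r/p}\|v\|_p,\qquad\|P_rx\|_p\le N^{-r/p}\|x\|_p.$$
Let $D_r$ be the $\ell_{p_r}$ ball in $\mathbb R^n$ of radius $\epsilon_rN^{-r/p_r}$. With $A_j=\{j\}$ and $s=2$, the control and small-pair conditions hold.

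**Isolation.** Let $x\in K_j$ and $r\ne j$. On $\mathbb R^n$, the $\ell_{p_r}$ and $\ell_{p_j}$ norms differ by a factor of at most $n^{|r-j|/(2m)}\le2^{|r-j|}$. Hence
$$\frac{\|P_rx\|_{p_r}}{\epsilon_rN^{-r/p_r}}\le2^{|r-j|}\,\frac{\epsilon_jN^{-r/p_j}}{\epsilon_rN^{-r/p_r}}=2^{|r-j|}N^{-(r-j)^2/(4m)}\le\big(2N^{-1/(4m)}\big)^{|r-j|}\le\frac1R.$$

**Accuracy.** Apply Proposition 1 with $q=2^{30m}=(R/(2\rho))^n$, $c=2m+1$ and $|B|=3$. For every $m\ge1$,
$$m^4\binom{2m+1}3\le\tfrac43m^7\le16^m,\qquad2^{2m+1}\le8^m.$$
The defended fraction is therefore at most
$$\big(128\cdot6^6\cdot2^{-30}\big)^m<0.006^m<0.01.$$
Every other class has a perturbation in $U$ on which no specialist is correct. The number of classes is at most $q^c\le2^{90m^2}\le d$. ∎

## D SYMMETRIC TYPES (THEOREM 3)

### D.1 UPPER BOUND

Let $\phi_x(v)$ be the sum of the $v$ largest absolute entries of $x$, with $\phi_x(v)=\phi_x(d)$ for $v>d$. We use Ky Fan dominance [Bhatia, 1997, Chapter IV]: if $\phi_x(v)\le\phi_z(v)$ for all $v$, then $\|x\|\le\|z\|$ in every symmetric norm.

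Put $h=\lceil\log_ad\rceil$. Define the *pattern* of $x\ne0$ by
$$\tau_u(x)=\Big\lfloor\log_a\frac{\phi_x(a^u)}{\phi_x(1)}\Big\rfloor,\qquad u=0,\dots,h.$$
Since $\phi_x(v)\le\phi_x(av)\le a\phi_x(v)$, a pattern starts at 0 and has increments in $\{0,1\}$. There are thus at most $2^h$ patterns.

For each pattern $\tau$ that occurs in $U$, choose $z\in U$ with this pattern such that $\phi_z(1)$ is at least half the supremum over all such vectors. Let $K_{i(\tau)}$ be a type containing $z$. If $x\in U$ has pattern $\tau$, $v\le d$ and $a^u\le v<a^{u+1}$, then
$$\phi_x(v)\le a\phi_x(a^u)\le a^{\tau_u+2}\phi_x(1)\le2a^{\tau_u+2}\phi_z(1)\le2a^2\phi_z(a^u)\le\rho\,\phi_z(v).$$
So $x\in\rho K_{i(\tau)}$. The sets $H_\tau=\rho K_{i(\tau)}$ cover $U$ and satisfy the hypothesis of Lemma 1. This proves (a). ∎

### D.2 LOWER BOUND

**Sets of channels.** Let $k=2m+1$, so that $k\le e^{c/2400}$. Choose independent uniformly random subsets $A_1,\dots,A_k$ of $\{0,\dots,c-1\}$. For distinct indices, Hoeffding's inequality gives
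$$\Pr\big[|A_i\cup A_j|>0.8c\big]\le e^{-c/200},\qquad\Pr\big[|A_i\cup A_j\cup A_l|<0.85c\big]\le e^{-c/800}.$$
Summed over all pairs and triples, these probabilities total at most $\frac12+\frac16<1$. Fix sets for which none of these events occurs, and put $s=\lfloor0.8c\rfloor$. Every $A_i$ is nonempty, since otherwise a triple union would equal a pair union.

**Channels and types.** Let $n=1$ and $W=\lceil3\cdot2^{81}\rho\rceil\le2^{83}\rho$. Channel $r$ is one block of $W^{2r}$ coordinates. The maps $E_r$ and $P_r$ are as in Appendix C, and $D_r=[-W^{-r},W^{-r}]$. The blocks use at most $W^{2c}\le d$ coordinates.

Let $K_i$ be the convex hull of all signed permutations of $x_i=\sum_{r\in A_i}E_r(W^{-r})$. This is a symmetric type. It contains every vector that is coordinatewise at most $x_i$ in absolute value, which gives control.

**Isolation.** Let $r\notin A_i$. The entries of $x_i$ from channels below $r$ have total mass at most $\sum_{u<r}W^u\le2W^{r-1}$. Every other entry is at most $W^{-r-1}$. The average absolute value of any $W^{2r}$ entries is therefore at most $3W^{-r-1}$. By convexity, isolation holds with $R=W/3\ge2^{81}\rho$.

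**Accuracy.** Apply Proposition 1 with $q=2^{80}$. Every triple union satisfies $|B|\le c$ and $|B|-s\ge c/20$. Since $m^4\binom k3\le k^7/96$, the defended fraction is at most
$$\frac{k^7}{96}\,12^c\,2^{-4c}\le\frac1{96}\Big(\tfrac34e^{7/2400}\Big)^c<0.01.$$
There are at most $2^{80c}\le d$ classes. This proves (b). ∎
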